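# How far from initialisation does a continuous surrogate track its binary network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic binary networks are often trained through a deterministic surrogate that treats the neurons of each layer as independent. This is plausible for random weights, but the surrogate is also used after the weights have been fitted to data. We determine how far the parameters can move before it fails. Take width $N$, fixed depth $L\ge3$ and Gaussian neuron noise, and move the parameters a squared Euclidean distance $kN$ from a random initialisation, in any direction. If $k\to0$, the surrogate gives the correct firing probability of every neuron. If $k\to\infty$, its worst-case squared error, summed over layer $L$, has order $\min(N,k^{L-1})$. Thus the first neuron fails at squared distance of order $N$, and a positive fraction of the layer fails at order $N^{L/(L-1)}$. Neither threshold has a logarithmic gap.

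## 1 Introduction

A network with random $\pm1$ weights and neurons can be made differentiable by propagating means and variances in place of samples (Soudry et al., 2014; Baldassi et al., 2018). Stamatescu et al. (2020) derive this deterministic surrogate from a Markov chain representation, together with a stochastic one based on the local reparameterisation trick (LRT). Their Assumption 2 discards the correlations between fields within a layer. They caution that it is generally valid only at initialisation, and their theory concerns that case.

Training leaves the initialisation, in a direction that depends on the initial weights. We therefore ask: *how large is the neighbourhood of the initialisation throughout which the surrogate describes the binary network?*

Earlier work covers small weights or independent random weights. Kearns & Saul (1998) and Ng & Jordan (1999) prove error bounds for layered networks with weights of order $1/N$, where the fields barely fluctuate. At the scale $N^{-1/2}$, Barber & Sollich (1999) use Gaussian fields as an approximation. Mézard & Sakellariou (2011) derive the analogous equations for independent random couplings, and Blumenfeld et al. (2019) study quantised networks at initialisation. Continuity alone extends a statement about random weights only to squared distance $o(1)$, since moving one bias by a constant changes a firing probability by a constant. We know of no earlier bound at this scale that is uniform over trained weights.

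We answer the question with three results.

- Within squared distance $o(N)$, every neuron is described correctly, on any fixed set of $e^{o(N)}$ inputs (Claim 2).
- Within squared distance $kN$, the total squared error in layer $L$ is $O((1+k)^{L-1})$, on all inputs (Claim 1).
- For large $k$ this rate is attained by giving the weight means a small positive average. The LRT surrogate fails on the same example (Claim 3).

The upper bounds absorb the change of weights into the biases. The main difficulty is that these biases depend on the random weights. To remove the dependence, we regard part of the neuron noise as a random perturbation of the biases. This leaves the binary network unchanged, and we prove that it barely changes the surrogate.

**Paper outline:** Section 2 defines the models. Section 3 derives the error bounds and the matching example. Section 4 applies them to training, and Section 5 discusses their scope. Two technical estimates are proved in the appendices.

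## 2 Binary networks and their surrogates

### 2.1 Stochastic binary networks

The input is ${\bf x}^0=x\in\{\pm1\}^N$. For $\ell=1,\dots,L$,

$$
{\bf x}^\ell=\operatorname{sign}\big(N^{-1/2}{\bf S}^\ell{\bf x}^{\ell-1}+b^\ell+\alpha{\bf z}^\ell\big).
$$

The weights ${\bf S}^\ell_{ij}\in\{\pm1\}$ have means $M^\ell_{ij}\in[-1,1]$, the ${\bf z}^\ell_i$ are standard Gaussian, and all of these variables are independent. The noise level $\alpha>0$ is fixed.

Write $A^\ell=M^\ell/\sqrt N$, and let $m^\ell=\mathbb E\,{\bf x}^\ell$ be the true mean at fixed parameters. A classifier reads one or more neurons of layer $L$.

### 2.2 Surrogate networks

Let $\Psi(u,v)=2\Phi(u/\sqrt v)-1$, where $\Phi$ is the Gaussian distribution function. Its derivatives are bounded when $v$ is bounded away from zero. For standard Gaussian $z$,

$$
\mathbb E\,\Psi(u+\sqrt t\,z,v)=\Psi(u,v+t).\tag{1}
$$

A surrogate neuron with normalised row $a$, bias $\beta$ and noise variance $\tau$ maps $y\in[-1,1]^N$ to

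$$
T_\tau(y;a,\beta)=\Psi\Big(a\cdot y+\beta,\ \tau+1-\sum_j a_j^2y_j^2\Big).
$$

**Deterministic surrogate:** Set $\theta^0=x$ and $\theta^\ell_i=T_{\alpha^2}(\theta^{\ell-1};A^\ell_i,b^\ell_i)$. For $\alpha=1$ this is the Gaussian-noise surrogate in Section 2.3 of Stamatescu et al.

**LRT surrogate:** A neuron with input $y$ outputs $\Psi\big(a\cdot y+\beta+(1-\sum_ja_j^2y_j^2)^{1/2}z,\ \alpha^2\big)$, with a fresh Gaussian $z$. By (1), its conditional mean is $T_{\alpha^2}(y;a,\beta)$.

### 2.3 Initialisation and displacement

The entries of the matrices $M_0^\ell$ are i.i.d. from a fixed symmetric law on $[-1,1]$ with variance $\sigma_m^2>0$. This includes the choice $\pm1$ recommended by Stamatescu et al. The initial biases $b_0$ are independent $\mathcal N(0,\sigma_b^2)$ variables, with $\sigma_b\ge0$.

**Definition 1:** *The displacement of $(M,b)$ is*

$$
k=\frac1N\sum_{\ell=1}^L\Big(\|M^\ell-M_0^\ell\|_F^2+|b^\ell-b_0^\ell|^2\Big).
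$$

Throughout, $N$ is large and the constants $C,c>0$ depend only on $\alpha$ and $L$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The subgaussian norm is $\|\xi\|_{\psi_2}=\inf\{r:\mathbb Ee^{|\xi|^2/r^2}\le2\}$.

We use four standard facts.

- **(F1) Lindeberg.** For independent centred $\xi_j$, replacing $\sum_j\xi_j$ by a centred Gaussian of equal variance changes $\mathbb Ef(\sum_j\xi_j)$ by at most $C\|f'''\|_\infty\sum_j\mathbb E|\xi_j|^3$.
- **(F2) Matrix norm.** An $N\times N$ matrix with independent centred entries bounded by 2 has norm at most $C(\sqrt N+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5).
- **(F3) Talagrand.** A convex 1-Lipschitz function $f$ of independent $[-1,1]$-valued variables satisfies $\|f-\mathbb Ef\|_{\psi_2}\le C$ (Vershynin, 2018, Theorem 5.2.16).
- **(F4) Donsker–Varadhan.** For probability measures $\nu,\pi$, we have $\int U\,d\nu\le \mathrm{KL}(\nu\|\pi)+\ln\int e^U d\pi$.

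By (F2), the event $\mathcal G=\{\max_\ell\|A_0^\ell\|\le C\}$ has probability at least $1-e^{-cN}$.

The proofs also use networks with noise variance $\tau\in[\alpha^2/2,\alpha^2]$ in place of $\alpha^2$. For these, (F1) and differentiation give

$$
\mathbb E[{\bf x}_i^\ell\mid{\bf x}^{\ell-1}=y]=T_\tau(y;A^\ell_i,b^\ell_i)+O(N^{-1/2}),\tag{2}
$$

$$
|T_\tau(y;a,\beta)-T_\tau(y';a,\beta)|\le C|a\cdot(y-y')|+CN^{-1/2}|y-y'|.\tag{3}
$$

In particular, on $\mathcal G$ each surrogate layer with means $M_0^\ell$ is $C$-Lipschitz, whatever its biases.

## 3 Error theory for continuous surrogates

### 3.1 Fluctuations of the binary network

Identify a function $F$ on $\{\pm1\}^N$ with its multilinear extension, and set $\operatorname{Lip}F=\max_{y\in\{\pm1\}^N}|\nabla F(y)|$. Then $F(p)$ is the expectation of $F$ under the product law with mean $p$. The same holds for $\nabla F$, so $|\nabla F|\le\operatorname{Lip}F$ throughout $[-1,1]^N$.

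**Lemma 1:** *Suppose that $\|A^\ell\|\le K$ for every $\ell$. For any biases, the function $y\mapsto\mathbb E[F({\bf x}^\ell)\mid{\bf x}^{\ell-1}=y]$ has $\operatorname{Lip}$ at most $C(1+K)\operatorname{Lip}F$. Moreover,*

$$
\|\operatorname{Cov}({\bf x}^\ell)\|\le C(1+K)^{2(\ell-1)}.
$$

The proof is in Appendix A.

### 3.2 Random weights and fixed biases

A random surrogate neuron almost commutes with expectation, even when its inputs are dependent. This replaces Assumption 2. It is related to the near-Gaussianity of random projections (Sudakov, 1978; Diaconis & Freedman, 1984).

**Lemma 2:** *Let $X\in[-1,1]^N$ be random, with $\|\operatorname{Cov}X\|\le\rho^2$ and $N^{-1/2}\le\rho\le\rho_0$. Let $a$ be distributed as a row of $A_0^\ell$, independently of $X$. Then, as a function of $a$,*

$$
\Big\|\sup_{\beta\in\mathbb R}\big|\mathbb E_XT_\tau(X;a,\beta)-T_\tau(\mathbb EX;a,\beta)\big|\Big\|_{\psi_2}\le \frac{C\rho}{\sqrt N},
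$$

*where $C$ may also depend on $\rho_0$.*

The proof is in Appendix B.

Until Section 3.4, the weight means are $M_0$. Write $m^\ell_\tau(b)$ and $\theta^\ell_\tau(b)$ for the true and surrogate means with biases $b\in\mathbb R^{NL}$ and noise variance $\tau$. Define

$$
D^\ell_\tau(b)=m^\ell_\tau(b)-\theta^\ell_\tau(b),\qquad
R^\ell_{\tau,t}(b)=\mathbb E_z\,\theta^\ell_{\tau-t}(b+\sqrt t\,z)-\theta^\ell_\tau(b),
$$

where $z$ is a standard Gaussian vector. The first quantity is the surrogate's error. The second is the effect on the surrogate of moving noise from the neurons into the biases.

**Lemma 3:** *Fix $x,b,\ell,i,\tau$, and $t\ge N^{-2}$ with $\tau-t\ge\alpha^2/2$ where $t$ appears. Taking expectations over $M_0$,*

$$
\mathbb E\,1_{\mathcal G}\,e^{cN|D^\ell_\tau|^2}\le2^N,\qquad
\mathbb E\,1_{\mathcal G}\,e^{cN|R^\ell_{\tau,t}|^2/\sqrt t}\le2^N,\tag{4}
$$

$$
\mathbb E\,1_{\mathcal G}\exp\Big(\frac{cN\,(D^\ell_{\tau})_i^2}{1+|D^{\ell-1}_\tau|^2}\Big)\le2.\tag{5}
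$$

*Proof:* We treat two chains together.

1. Take $X^j={\bf x}^j$. On $\mathcal G$, Lemma 1 gives the covariance bound of Lemma 2 with $\rho=C$.
2. Take $X^j=\theta^j_{\tau-t}(b+\sqrt t\,z)$. On $\mathcal G$ this is $C\sqrt t$-Lipschitz in $z$. The Gaussian Poincaré inequality bounds its covariance by $Ct$, so we may take $\rho=Ct^{1/4}\ge N^{-1/2}$.

In each chain, the conditional mean of $X_i^j$ is $T_\tau(X^{j-1};A^j_{0,i},b^j_i)$. This is exact in the second chain by (1), and holds up to $O(N^{-1/2})$ in the first by (2). Put

$$
e^j_i=\mathbb EX^j_i-T_\tau(\mathbb EX^{j-1};A^j_{0,i},b^j_i),
$$

with expectations taken at fixed $M_0$.

Condition on the matrices before layer $j$, and suppose that they satisfy the norm bound in $\mathcal G$. This fixes the law of $X^{j-1}$. Each $e^j_i$ then depends only on its own row, so these variables are independent. By Lemma 2 they have $\psi_2$ norm at most $C\rho/\sqrt N$. Hence

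$$
\mathbb E\,1_{\mathcal G}\exp(cN|e^j|^2/\rho^2)\le2^N.
$$

On $\mathcal G$, iterating (3) gives $|\mathbb EX^\ell-\theta^\ell_\tau(b)|^2\le C\sum_{j\le\ell}|e^j|^2$. Hölder's inequality proves both parts of (4), after decreasing $c$.

In the first chain, (3) also gives

$$
|(D^\ell_\tau)_i|\le|e_i^\ell|+C|A^\ell_{0,i}\cdot D_\tau^{\ell-1}|+CN^{-1/2}|D_\tau^{\ell-1}|.
$$

Condition on the earlier layers as before. By Hoeffding's inequality, the right side has $\psi_2$ norm at most $C(1+|D_\tau^{\ell-1}|)/\sqrt N$. This proves (5). ∎

### 3.3 Random weights and arbitrary biases

We now allow the biases to depend on $M_0$. We apply (F4) at a sequence of scales, as in PAC-Bayesian chaining (Audibert & Bousquet, 2007). The network's own noise supplies the smoothing.

**Lemma 4:** *Write $\kappa=|b-b_0|^2/N$.*

*(i) With probability at least $1-e^{-cN}$, the event $\mathcal G$ holds and $|D^\ell_{\alpha^2}(b)|\le C\sqrt{1+\kappa}$ for all $b,x,\ell$.*

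*(ii) Fix a nonempty set $\mathcal X$ of inputs and put $\eta=\ln(N|\mathcal X|)/N$. With probability at least $1-1/N$, both (i) and*

$$
|D^\ell_{\alpha^2}(b)|_\infty\le C(\kappa+\eta)^{1/7}
$$

*hold for all $b,\ell$ and $x\in\mathcal X$.*

*Proof:* Condition on $b_0$. For $1\le j\le J$ set

$$
t_j=2^{-j}\alpha^2,\qquad \tau_j=\alpha^2-t_j,\qquad \nu_j=\mathcal N(b,t_jI),
$$

where $J$ is chosen so that $N^{-2}\le t_J<2N^{-2}$. Let $\pi=\mathcal N(b_0,I)$. Then $\mathrm{KL}(\nu_j\|\pi)\le CN(j+\kappa)$.

Integrate (4) against $\pi$. By Markov's inequality, the probability that $\mathcal G$ holds and a given $\pi$-integral exceeds $e^{3N}$ is at most $2^Ne^{-3N}$. Take a union bound over the $2^N$ inputs and the $O(\log N)$ layers and scales. Outside an event of probability $e^{-cN}$, (F4) now gives, simultaneously for all $b$,

$$
\int|D^\ell_{\tau_j}|^2d\nu_j\le C(j+\kappa),\qquad
\int|R^\ell_{\tau_j,t_j}|^2d\nu_j\le C\sqrt{t_j}\,(j+\kappa).\tag{6}
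$$

The first bound holds for $j\ge1$ and the second for $j\ge2$.

Put $\Theta_j=\int\theta^\ell_{\tau_j}d\nu_j$. Since $t_{j-1}=2t_j$,

$$
\Theta_{j-1}-\Theta_j=\int R^\ell_{\tau_j,t_j}\,d\nu_j.
$$

On $\mathcal G$, the surrogate is $C$-Lipschitz in $b$ and $C\sqrt N$-Lipschitz in $\tau$. Therefore $|\Theta_J-\theta^\ell_{\alpha^2}(b)|\le CN^{-1/2}\le Ct_J^{1/4}$. Summing the increments using (6),

$$
|\Theta_j-\theta^\ell_{\alpha^2}(b)|\le Ct_j^{1/4}\sqrt{j+\kappa}.\tag{7}
$$

For the binary network, splitting the neuron noise gives the exact identity $m^\ell_{\alpha^2}(b)=\int m^\ell_{\tau_j}d\nu_j$. Hence

$$
D^\ell_{\alpha^2}(b)=\int D^\ell_{\tau_j}d\nu_j+\big(\Theta_j-\theta^\ell_{\alpha^2}(b)\big).\tag{8}
$$

Taking $j=1$ proves (i).

For (ii), use the narrower reference measure $\pi_j=\mathcal N(b_0,t_jI)$, for which $\mathrm{KL}(\nu_j\|\pi_j)=N\kappa/(2t_j)$. Apply Markov's inequality to (5), with a union bound over $i,j,\ell$ and $x\in\mathcal X$. Outside a further event of probability $2LJ/N^2$, all the $\pi_j$-integrals are at most $N^3|\mathcal X|$. Then (F4) gives

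$$
\int\frac{(D^\ell_{\tau_j})_i^2}{1+|D^{\ell-1}_{\tau_j}|^2}\,d\nu_j\le C\Big(\frac\kappa{t_j}+\eta\Big).
$$

By Cauchy–Schwarz and (6)–(8),

$$
|D^\ell_{\alpha^2}(b)|_\infty\le C\sqrt{j+\kappa}\,\Big(\sqrt{\kappa/t_j+\eta}+t_j^{1/4}\Big).
$$

Let $\delta=\kappa+\eta\ge1/N$. The assertion is trivial if $\delta\ge1$. Otherwise choose $j$ with $t_j\asymp\delta^{2/3}$. The bound becomes $C\delta^{1/6}\sqrt{\ln(2/\delta)}\le C\delta^{1/7}$. ∎

### 3.4 Error bounds: deterministic surrogate

We return to arbitrary parameters $(M,b)$, which may depend on the initialisation and the data in any way.

**Claim 1:** *With probability at least $1-e^{-cN}$ over the initialisation, every $(M,b)$ and every input satisfy*

$$
\sum_{i=1}^N(m^L_i-\theta^L_i)^2\le C(1+k)^{L-1}.
$$

**Claim 2:** *Fix a nonempty set $\mathcal X$ of inputs. With probability at least $1-1/N$ over the initialisation, every $(M,b)$ and every $x\in\mathcal X$ satisfy*

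$$
\max_i|m^L_i-\theta^L_i|\le C\Big(k+\frac{\ln(N|\mathcal X|)}N\Big)^{1/7}.
$$

*Proof of both claims:* Work on the corresponding event of Lemma 4. Put $s=\sqrt k$ and $\Delta^\ell=A^\ell-A_0^\ell$, so that $\|\Delta^\ell\|_F\le s$. Define effective biases

$$
\tilde b^\ell=b^\ell+\Delta^\ell m^{\ell-1}.
$$

They satisfy $|\tilde b-b_0|^2\le2kN$. Let $\tilde m^\ell$ and $\tilde\theta^\ell$ be the true and surrogate means for $(M_0,\tilde b)$. Lemma 4 controls their difference, so two comparisons remain.

*The two binary networks.* Consider hybrids that use $(M,b)$ through layer $j$ and $(M_0,\tilde b)$ afterwards. Consecutive hybrids differ only at layer $j$, whose input has its law under $(M,b)$.

Given that input $y$, layer $j$ has a product law in both hybrids. Call the two mean vectors $p(y)$ and $\tilde p(y)$. A neuron with weight means $M_i$ and mean field $u$ has mean

$$
f(M_i,u)=\mathbb E\,\Psi\big(u+({\bf S}_i-M_i)\cdot y/\sqrt N,\ \alpha^2\big).
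$$

We have $|\partial_uf|\le C$ and $|\partial f/\partial M_{ir}|\le C/N$. To see the second bound, differentiate both the law of ${\bf S}_{ir}$ and the centring. The result is $y_r/\sqrt N$ times an average of differences of $\partial_u\Psi$ at points at most $2/\sqrt N$ apart.

The two mean fields differ by $\Delta^j(y-m^{j-1})$, so

$$
|p(y)-\tilde p(y)|\le C|\Delta^j(y-m^{j-1})|+Cs.
$$

For $j=1$ the first term vanishes. For $j\ge2$, Lemma 1 with $K=C+s$ gives

$$
\mathbb E|\Delta^j({\bf x}^{j-1}-m^{j-1})|^2\le s^2\|\operatorname{Cov}{\bf x}^{j-1}\|\le Cs^2(1+s)^{2(j-2)}.
$$

The layers after $j$ use $M_0$. For any unit vector $w$, Lemma 1 therefore bounds the $\operatorname{Lip}$ of $\mathbb E[w\cdot{\bf x}^\ell\mid{\bf x}^j]$ by $C$. Summing over the hybrids and maximising over $w$,

$$
|m^\ell-\tilde m^\ell|\le Cs(1+s)^{\max(\ell-2,0)}.\tag{9}
$$

*The two surrogates.* Write $E_\ell=|m^\ell-\theta^\ell|$. At layer $\ell$, the mean fields differ by

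$$
A_0^\ell(\theta^{\ell-1}-\tilde\theta^{\ell-1})+\Delta^\ell(\theta^{\ell-1}-m^{\ell-1}).
$$

The variances at neuron $i$ differ by at most $2|\Delta^\ell_i|+2|\theta^{\ell-1}-\tilde\theta^{\ell-1}|/\sqrt N$. Iterating,

$$
|\theta^\ell-\tilde\theta^\ell|\le Cs\Big(1+\sum_{j<\ell}E_j\Big).\tag{10}
$$

*Conclusion.* We have $E_0=0$, and $E_1\le C$ by (2). For $\ell\ge2$, Lemma 4(i), (9) and (10) give

$$
E_\ell\le C(1+s)^{\ell-1}+Cs\sum_{j<\ell}E_j.
$$

By induction $E_\ell\le C(1+s)^{\ell-1}$, which proves Claim 1.

For Claim 2 we may assume $k\le1$. Then (9) and (10) are both at most $C\sqrt k$, and Lemma 4(ii) applies with $\kappa\le2k$. ∎

### 3.5 Sharpness: deterministic and LRT surrogates

Let $L\ge3$. Take any sequence $g\to\infty$ with $g^{L-1}\le N$, and put $n=\lfloor g^{L-1}\rfloor$. To *tilt* a row by $\mu$ is to replace each entry $M_{0,ij}$ by $(1-\mu)M_{0,ij}+\mu$. Make two changes:

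- Tilt every row of layers $2,\dots,L-1$ by $\sqrt{g/N}$.
- Tilt the first $n$ rows of layer $L$ by $g^{-(L-2)/2}$.

All other parameters stay at their initial values. The displacement is at most $4(L-1)g$.

Define $v=1+\alpha^2+\sigma_b^2$, $\gamma=\sqrt{2/(\pi v)}$ and $v_*=v\gamma^{-2(L-2)}$, and set

$$
q=\frac2\pi\arcsin\frac{\sigma_m^2+\sigma_b^2}{v},\qquad q'=\frac2\pi\arcsin\frac{1+\sigma_b^2}{v}.
$$

Note that $0<q\le q'<1$.

**Claim 3:** *Fix any sequence of inputs, and average the mean activation over the $n$ tilted neurons of layer $L$. Over the random initialisation, the averages for the deterministic surrogate, the LRT surrogate and the binary network converge jointly in law to*

$$
\Psi(G,v_*),\qquad\Psi(G,v_*+q'-q),\qquad\Psi(G,v_*+1-q),
$$

*respectively, where $G\sim\mathcal N(0,q)$. The third differs from the first two almost surely.*

*Proof:* Consider a row $a$ tilted by $\mu$ and a fixed $y\in[-1,1]^N$. Put $Z=N^{-1/2}\sum_jy_j$.

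The field $a\cdot y$ has mean $\mu Z$ and variance $(1-\mu)^2\sigma_m^2|y|^2/N$. The sum $\sum_j a_j^2y_j^2$ has mean $((1-\mu)^2\sigma_m^2+\mu^2)|y|^2/N$ and standard deviation at most $N^{-1/2}$. Averaging over the row and its bias, (F1) and (1) give

$$
\mathbb E\,T_{\alpha^2}(y;a,\beta)=\Psi\big(\mu Z,\ v-\mu^2|y|^2/N\big)+O(N^{-1/2}).\tag{11}
$$

Work under the joint law of the parameters and the noise. In each of the three models, the tilted neurons of a layer are conditionally i.i.d. given the previous layer. They take values in $[-1,1]$ and have mean (11), using (2) for the binary network.

Let $Z_\ell$ be $N^{-1/2}$ times the sum of the activations in layer $\ell$. The first-layer activations are i.i.d. and symmetric, so $Z_1=O_P(1)$. For $2\le\ell\le L-1$,

$$
Z_\ell=\sqrt N\,\Psi\big(\sqrt{g/N}\,Z_{\ell-1},\ v-o(1)\big)+O_P(1).
$$

Inductively, the first argument of $\Psi$ is $O_P(\sqrt{g^{\ell-1}/N})=o_P(1)$. Since $\partial_u\Psi(0,v)=\gamma$,

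$$
Z_\ell=(\gamma+o_P(1))\sqrt g\,Z_{\ell-1}+O_P(1).
$$

It follows that $g^{-(L-2)/2}Z_{L-1}=\gamma^{L-2}Z_1+o_P(1)$. Apply (11) once more and use $n\to\infty$. The average activation of the last $n$ tilted neurons is then $\Psi(Z_1,v_*)+o_P(1)$. The remainder is bounded, so its conditional expectation given the parameters is also $o_P(1)$.

It remains to identify $Z_1$ in each model.

For the deterministic surrogate, $Z_1=G_N:=N^{-1/2}\sum_i\theta_i^1$. The summands are i.i.d., bounded and symmetric. Their second moment tends to $q$, by the arcsine formula for the signs of correlated Gaussians. Thus $G_N$ converges in law to $G$.

For the binary network, given the parameters, $Z_1$ is a normalised sum of independent bits. Its conditional variance tends in probability to $1-q$. Its conditional mean is $G_N+o_P(1)$, because the differences $m_i^1-\theta_i^1$ are i.i.d., symmetric and $O(N^{-1/2})$.

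For the LRT, the conditional mean is exactly $G_N$. The second moment of an activation tends to $q'$, so the conditional variance tends in probability to $q'-q$.

In the last two cases, (F1) and (1) give the stated limits. ∎

Let $\xi_N$ be the difference between the network's average and either surrogate's average. By Claim 3, $|\xi_N|$ is bounded away from zero in probability. By Cauchy–Schwarz, the total squared error is at least $n\xi_N^2$.

Given any $k\to\infty$, choose $g=\min(k/(4L),N^{1/(L-1)})$. Together with Claim 1 and the trivial bound $4N$, this gives

$$
\boxed{\ \sup_{\text{displacement}\,\le\,k}\ \sum_{i=1}^N(m_i^L-\theta_i^L)^2\ \asymp\ \min(N,\ k^{L-1})\ }
$$

in the sense that the ratio is bounded away from zero and infinity in probability.

The tilted rows are exchangeable, so we also have $\mathbb E|m_1^L-\theta_1^L|\ge\mathbb E|\xi_N|$. A single prescribed output neuron can therefore fail however slowly $k$ diverges.

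## 4 Consequences for training

Let $p_r=(M,b)$ be the parameters after step $r$ of training on a loss $\mathcal L\ge0$. Suppose that the step sizes $\lambda_r$ satisfy the sufficient-decrease condition

$$
|p_{r+1}-p_r|^2\le2\lambda_r\big(\mathcal L(p_r)-\mathcal L(p_{r+1})\big).
$$

Projected gradient descent on a smooth loss satisfies this when its steps are small enough. At training time $t=\sum_r\lambda_r$, Cauchy–Schwarz gives

$$
k\le 2t\,\mathcal L(p_0)/N.
$$

Take $\mathcal L$ to be the surrogate's average log-loss $-\ln\frac{1+y\theta_1^L}2$, on $e^{o(N)}$ examples with labels $y=\pm1$ chosen independently of the initialisation. Then $\mathcal L(p_0)=O_P(1)$, since $-\ln\Phi(u)\le C(1+u^2)$.

One run of the binary network misclassifies an example with probability

$$
\frac{1-ym_1^L}2\le-\ln\frac{1+y\theta_1^L}2+\frac{|m_1^L-\theta_1^L|}2.
$$

Hence, with high probability and throughout any training time $t=o(N)$, the expected error of a single sampled binary network is at most the surrogate loss plus $o(1)$. The same holds on a test set of size $e^{o(N)}$, with the test loss in place of the training loss. For comparison, the neural tangent limit in this parameterisation concerns bounded $t$ (Jacot et al., 2018).

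By Claim 1, all but a vanishing fraction of layer $L$ is described correctly for the longer time $t=o(N^{L/(L-1)})$.

## 5 Discussion

The surrogate has two ranges of validity. The range for individual predictions has order $N$ in squared distance at every fixed depth $L\ge3$. The range for a layer as a whole shrinks with depth, from $N^{3/2}$ at depth three to $N^{4/3}$ at depth four and towards $N$ thereafter. Both are far below the squared distance of order $N^2$ between two independent initialisations.

The failure comes from a collective fluctuation of the first layer, which the later layers amplify. The deterministic surrogate omits this fluctuation, and the LRT samples at most part of it. No adversary is needed. Taking $g=N^{1/(L-1)}$ shows that i.i.d. weight means with average $N^{-(L-2)/(2L-2)}$ in layers $2,\dots,L$ already make both surrogates wrong on a positive fraction of the last layer.

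The results have three limitations. The depth is fixed and the neuron noise must be positive, so noiseless sign neurons are not covered. The upper bounds concern only the deterministic surrogate. Finally, Claim 3 shows that bad parameters exist at the stated distances, but does not show that gradient descent reaches them.

## A Derivation of the fluctuation bound

We prove Lemma 1 by writing each finite difference as an integral of gradients, then reweighting all the integrals to one distribution. Chung (2023) uses a similar device for gradient estimation.

Let $H(h)=F(\Psi(h,\tau/2))$, with $\Psi$ applied coordinatewise. Then $|\nabla H|\le C\operatorname{Lip}F$.

Fix the sampled weights $S$. Let $s_j$ be the columns of $S/\sqrt N$, which are unit vectors, and put $h=Sy/\sqrt N+b^\ell$. By (1) and multilinearity,

$$
F_S(y):=\mathbb E[F({\bf x}^\ell)\mid S,\ {\bf x}^{\ell-1}=y]=\mathbb E\,H(h+\zeta),\qquad\zeta\sim\mathcal N(0,\tfrac\tau2I).
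$$

At a vertex $y$, the derivative of the multilinear extension of $F_S$ is

$$
\partial_jF_S(y)=\frac12\int_{-1}^1\mathbb E\big[s_j\cdot\nabla H\big(h+(r-y_j)s_j+\zeta\big)\big]\,dr.
$$

Each shift has length at most 2. The likelihood ratio of the shifted Gaussian with respect to the law of $\zeta$ thus has second moment at most $e^{8/\tau}$. By Cauchy–Schwarz,

$$
\sum_j(\partial_jF_S(y))^2\le e^{8/\tau}\,\mathbb E\sum_j\big(s_j\cdot\nabla H(h+\zeta)\big)^2\le C\frac{\|S\|^2}{N}(\operatorname{Lip}F)^2.
$$

Applying (F2) to $S-M^\ell$ gives $\mathbb E\|S\|^2/N\le C(1+K)^2$. Averaging over $S$ proves the first assertion.

For the second, fix a unit vector $w$ and let $F_j(y)=\mathbb E[w\cdot{\bf x}^\ell\mid{\bf x}^j=y]$. Then $\operatorname{Lip}F_j\le C(1+K)^{\ell-j}$. Given ${\bf x}^{j-1}$, the coordinates of ${\bf x}^j$ are independent. The martingale variance decomposition and the Efron–Stein inequality give

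$$
\operatorname{Var}(w\cdot{\bf x}^\ell)=\sum_{j=1}^\ell\mathbb E\operatorname{Var}\big(F_j({\bf x}^j)\mid{\bf x}^{j-1}\big)\le\sum_{j=1}^\ell(\operatorname{Lip}F_j)^2\le C(1+K)^{2(\ell-1)}.\qquad∎
$$

## B Derivation of the estimate for one random neuron

We prove Lemma 2. Put $m=\mathbb EX$ and $Y=X-m$. For $\omega>0$ and $y\in[-1,1]^N$, define

$$
\Lambda_y(a)=i\omega\,a\cdot(y-m)-\frac{\omega^2}2\Big(1-\sum_ja_j^2y_j^2\Big),\qquad
f_\omega(a)=\mathbb E_Xe^{\Lambda_X(a)}-e^{\Lambda_m(a)}.
$$

On the cube $Q=[-N^{-1/2},N^{-1/2}]^N$, which contains $a$, we have $\operatorname{Re}\Lambda_y\le0$.

The representation

$$
\Psi(u,v)=\frac2\pi\int_0^\infty\sin(\omega u)\,e^{-v\omega^2/2}\,\frac{d\omega}\omega
$$

bounds the supremum in Lemma 2 by $\frac2\pi\int_0^\infty e^{-\tau\omega^2/2}|f_\omega(a)|\,d\omega/\omega$. By the triangle inequality for the $\psi_2$ norm, it suffices to prove

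$$
\|f_\omega\|_{\psi_2}\le C\omega(1+\omega)^5\rho/\sqrt N.\tag{12}
$$

### B.1 The mean

Fix $X$ and average over $a$. The expectation factorises. By symmetry of $a_j$, its $j$th factor is

$$
\mathbb E\Big[\cos(\omega a_jY_j)\,e^{-\frac{\omega^2}2(\frac1N-a_j^2X_j^2)}\Big]
=e^{-\frac{\omega^2}{2N}\left(1+\sigma_m^2(Y_j^2-X_j^2)\right)}+O(\omega^4/N^2).
$$

The factor and the exponential both have modulus at most 1. Since $Y_j^2-X_j^2=-m_j^2-2m_jY_j$,

$$
\mathbb E_ae^{\Lambda_X(a)}=\exp\Big(-\frac{\omega^2}2\Big(1-\sigma_m^2\,\frac{|m|^2+2\,m\cdot Y}N\Big)\Big)+O(\omega^4/N).
$$

The same formula with $Y=0$ holds for $\Lambda_m$.

The variable $m\cdot Y/N$ has mean zero and variance at most $\rho^2/N$. The exponent is nonpositive on the segment from $0$ to $Y$. A second-order Taylor expansion therefore gives

$$
|\mathbb E_af_\omega|\le C\omega^4/N\le C\omega^4\rho/\sqrt N.
$$

### B.2 The fluctuations

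Let primes denote derivatives in $a$ along a unit vector $w$:

$$
\Lambda_y'=i\omega\,w\cdot(y-m)+\omega^2\sum_ja_jw_jy_j^2,\qquad
\Lambda_y''=\omega^2\sum_jw_j^2y_j^2.
$$

In $L^2(X)$, the variables $a\cdot Y$ and $w\cdot Y$ have norm at most $\rho$, and each $X_j^2-m_j^2$ has norm at most $2\rho$. Hence the three differences $\Lambda_X-\Lambda_m$, $\Lambda_X'-\Lambda_m'$ and $\Lambda_X''-\Lambda_m''$ have norm at most $2\omega(1+\omega)\rho$.

We also have $|\Lambda_m'|,|\Lambda_m''|\le\omega^2$ and $|e^{\Lambda_X}-e^{\Lambda_m}|\le|\Lambda_X-\Lambda_m|$. Using $(e^\Lambda)'=\Lambda'e^\Lambda$ and $(e^\Lambda)''=(\Lambda'^2+\Lambda'')e^\Lambda$, we obtain on $Q$

$$
|f_\omega'|,\ |f_\omega''|\le B:=C\omega(1+\omega)^5\rho.
$$

The functions $\operatorname{Re}f_\omega+B|a|^2/2$, $\operatorname{Im}f_\omega+B|a|^2/2$ and $B|a|^2/2$ are therefore convex and $2B$-Lipschitz on $Q$. Applying (F3) to each, after rescaling the cube, gives

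$$
\|f_\omega-\mathbb E_af_\omega\|_{\psi_2}\le CB/\sqrt N.
$$

Together with B.1, this proves (12). ∎
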